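# Solving Monotone Multi-Follower Games with Few Leader Variables: the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the global solution of single-leader multi-follower games in which the followers' regrets are bounded by tolerances adding up to $\bar\varepsilon$. The data are smooth and bounded, the followers' game is monotone, the leader's objective is convex in the followers' variables, and the number of leader variables is fixed. We ask by how much the tolerances must be enlarged for the optimal value to be approached with polynomially many oracle calls.

If each follower's cost is strongly convex in that follower's own variables, with a fixed modulus, an objective error of order $\lambda$ requires, and is achieved with, a tolerance of order $\min\{\sqrt{\bar\varepsilon},\bar\varepsilon/\lambda^2\}$. For merely convex costs and errors below a constant multiple of $\bar\varepsilon^{1/4}$, the order is $\sqrt{\bar\varepsilon}$ in potential games and $\sqrt{\bar\varepsilon}\log(1/\bar\varepsilon)$ in general. Below these thresholds, exponentially many calls are necessary and the problem is NP-hard. The first hardness result needs no leader variable and only two followers, who share a strongly convex quadratic cost on boxes. The exact problem then has a single feasible point, so the difficulty is created entirely by the tolerance.

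**Keywords:** single-leader multi-follower game, approximate Nash equilibrium, monotone game, value function reformulation, hardness of approximation

**Mathematics Subject Classification:** 90C33, 90C26, 90C60, 91A65, 65K15

## 1 Introduction

In a single-leader multi-follower game, a leader optimizes over its own decisions and over the Nash equilibria of the followers. Lampariello, Sagratella, Sasso and Stein [15] describe these equilibria by one value function constraint per follower and relax the $\nu$-th constraint by a tolerance $\varepsilon_\nu$. They treat the resulting problem $(\mathrm{MFG}_\varepsilon)$ by sequential convex approximation. With exact subproblem solutions, the limit points are stationary if a constraint qualification holds, and Fritz-John points otherwise.

The tolerances also have a meaning of their own. A follower's regret is the payment needed to keep that follower from deviating, and tolerances are a standard model of near-rational behavior [1, 5].

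For one convex follower the relaxation is harmless: once the leader's decision is fixed, the feasible set is convex. For several followers, [15, Section 6] gives a quadratic example with interior best responses in which convexity survives, and another example in which the constraint qualification fails. We take up the question behind these examples: how much of the tractability of one follower remains when there are several?

We consider monotone games, whose exact equilibria form a convex set. Since $(\mathrm{MFG}_\varepsilon)$ turns out to be NP-hard even then, we allow a larger tolerance $\delta$ and an objective error $\lambda$, and we look for the best attainable pairs. Put $\bar\varepsilon=\sum_\nu\varepsilon_\nu$. For smooth and bounded data, a leader's objective that is convex in the followers' variables, and a fixed number of leader variables, the smallest attainable $\delta$ is as follows, up to constant factors in $\delta$ and $\lambda$.

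| Two or more followers | $\lambda\le\bar\varepsilon^{1/4}$ | $\bar\varepsilon^{1/4}\le\lambda\le1$ |
|---|---|---|
| monotone game, costs strongly convex in own variables (fixed modulus) | $\sqrt{\bar\varepsilon}$ | $\bar\varepsilon/\lambda^2$ |
| convex potential game | $\sqrt{\bar\varepsilon}$ | $\sqrt{\bar\varepsilon}$ |
| monotone game | $\sqrt{\bar\varepsilon}\log(1/\bar\varepsilon)$ | $\sqrt{\bar\varepsilon}$ for constant $\lambda$; not determined in between |

Earlier hardness results draw their nonconvexity from the leader's variables [2, 7, 18] or from games that are not monotone [10]. Recent work on relaxed equilibrium constraints, such as [13], concerns stationarity. Regularization methods for selecting among the equilibria of a monotone game [9, 12, 14] are compared with the best exact equilibrium. To our knowledge, the approximability of the best inexact equilibrium of a monotone game has not been determined before.

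Our contributions are the following.

- We give two procedures that attain the entries of the table, with a number of oracle calls independent of the dimension of the followers' variables (Theorem 3.3). Their ingredients are classical: regularization, Polyak's switching scheme [17], estimates between inexact variational inequalities [6], and a trade-off of Brøndsted–Rockafellar type [8]. The point is that they compete with the global value of the nonconvex problem $(\mathrm{MFG}_\varepsilon)$.

- We show that two near-rational followers with a common convex cost can simulate a bilevel program, one of them taking the part of a leader (Proposition 4.2). This gives lower bounds that match the procedures on potential games, jointly in the tolerance, the error, and the moduli of convexity and monotonicity (Theorem 4.3).

- We prove that the absence of a potential costs exactly a logarithmic factor when the objective error is small (Theorem 5.1).

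Each lower bound is proved both as an NP-hardness result and as an unconditional exponential bound on oracle calls. The method of [15] also applies to nonmonotone games and to many leader variables, which our procedures do not.

## 2 The monotone multi-follower game: definitions and main properties

The leader chooses $x\in X\subseteq\mathbb R^p$, where $p=0$ is allowed. Follower $\nu=1,\dots,N$ chooses $y^\nu\in Y_\nu$. All these sets are nonempty, compact and convex, and we put $Y=\prod_\nu Y_\nu\subseteq\mathbb R^n$. The leader's objective $F$ and the followers' costs $\theta_\nu$ are continuously differentiable near $X\times Y$. The regret of follower $\nu$ is
$$g_\nu(x,y)=\theta_\nu(x,y)-\min_{w^\nu\in Y_\nu}\theta_\nu(x,w^\nu,y^{-\nu}),$$
and a minimizer $w^\nu$ is a best response. For $\varepsilon\in\mathbb R^N_+$, the problem of [15] reads
$$v(\varepsilon)=\min\{F(x,y)\mid (x,y)\in X\times Y,\ g_\nu(x,y)\le\varepsilon_\nu,\ \nu=1,\dots,N\}.\tag{$\mathrm{MFG}_\varepsilon$}$$

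Let $G=(\nabla_{y^\nu}\theta_\nu)_{\nu=1}^N$. We make the following assumptions, with $0\le\mu\le c\le1$ and $K\ge1$.

**B1** $F(x,\cdot)$ is convex, and each $\theta_\nu(x,\cdot,y^{-\nu})$ is strongly convex with modulus $c$ (convex, if $c=0$).

**B2** $(G(x,y)-G(x,u))^\top(y-u)\ge\mu\|y-u\|^2$ for all $x\in X$ and $y,u\in Y$.

**B3** The diameters of $X$ and $Y$ are at most $K$. On $X\times Y$, both $G$ and $\nabla F$ are bounded by $K$ and Lipschitz continuous with modulus $K$.

Exact equilibria exist [11, Corollary 2.2.5], so $(\mathrm{MFG}_\varepsilon)$ is feasible and its minimum is attained. We speak of a *potential game* if $G(x,\cdot)$ is the gradient of a function $P(x,\cdot)$ for every $x$. In that case, a unilateral deviation of follower $\nu$ changes $\theta_\nu$ and $P$ by the same amount.

A point $(x,y)\in X\times Y$ is a **$(\delta,\lambda)$-solution** of $(\mathrm{MFG}_\varepsilon)$ if
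$$g_\nu(x,y)\le\delta\quad\text{for all }\nu,\qquad F(x,y)\le v(\varepsilon)+\lambda .$$

An *oracle call* at a point of $X\times Y$ returns the values and gradients of $F$ and of all $\theta_\nu$, together with a best response of each follower. The sets are known. We write $\Pi$ for the projection onto $Y$ and $N_Y$ for its normal cone.

Throughout, $\bar\varepsilon=\sum_\nu\varepsilon_\nu$ and $\lambda$ lie in $(0,1]$. The results are expressed through
$$\eta=\max\{\sqrt{\bar\varepsilon},\mu\},\qquad \Gamma=\frac{\bar\varepsilon}{\eta}=\min\Big\{\sqrt{\bar\varepsilon},\frac{\bar\varepsilon}{\mu}\Big\},$$
$$\Delta=\min\Big\{\Gamma,\frac{\Gamma^2}{c\lambda^2}\Big\},\qquad \mathcal L=1+\ln\frac1{\max\{c,\Gamma\}}.$$
A positive number divided by zero is read as $+\infty$. Note that $\bar\varepsilon\le\Gamma\le1$. We also put $\varrho=3K^2\Gamma$. The letter $C\ge1$ denotes a constant that depends only on $K$.

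The next result replaces the nonconvex constraints by conditions that are convex in the feasible point. The square root enters here.

**Proposition 2.1** *Assume B1–B3. Let $(x^*,y^*)$ be feasible for $(\mathrm{MFG}_\varepsilon)$, and let $x\in X$ satisfy $\|x-x^*\|\le\Gamma$. Then, for every $u\in Y$:*

*(i) $G(x,u)^\top(y^*-u)\le\varrho$;*

*(ii) in a potential game, $P(x,y^*)-P(x,u)\le\varrho$.*

**Proof.** For $t\in(0,1]$, follower $\nu$ may deviate to $y^{*\nu}+t(u^\nu-y^{*\nu})$. By B3,
$$\varepsilon_\nu\ge t\,\nabla_{y^\nu}\theta_\nu(x^*,y^*)^\top(y^{*\nu}-u^\nu)-\frac{Kt^2}2\|y^{*\nu}-u^\nu\|^2 .$$
Summing over $\nu$ and taking $t=\eta/K$ gives
$$G(x^*,y^*)^\top(y^*-u)\le K\Gamma+\frac\eta2\|y^*-u\|^2 .$$
Replacing $x^*$ by $x$ changes the left-hand side by at most $K^2\Gamma$. Moreover, either $\eta=\mu$ or $\eta=\sqrt{\bar\varepsilon}=\Gamma$, so that $(\eta-\mu)\|y^*-u\|^2\le K^2\Gamma$. Hence
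$$G(x,y^*)^\top(y^*-u)-\frac\mu2\|y^*-u\|^2\le\varrho .$$
Point (i) now follows from B2. Point (ii) follows because $P(x,\cdot)$ is strongly convex with modulus $\mu$. □

## 3 Two algorithmic procedures

Both procedures work with a fixed $x\in X$ and record candidate points. The first solves a single monotone game, in which every follower adds $\alpha F$ to its own cost.

---
**Algorithm 1: Regularized equilibrium**

**Data:** $x\in X$, $\alpha=3\varrho/\lambda$.

(S.1) Compute $y\in Y$ and $\xi\in N_Y(y)$ such that $\|G(x,y)+\alpha\nabla_yF(x,y)+\xi\|\le\varrho/K$.

(S.2) Record $(x,y)$.

---

**Proposition 3.1** *Assume B1–B3. The point recorded by Algorithm 1 satisfies*
$$g_\nu(x,y)\le\min\Big\{\frac{8K^2\varrho^2}{c\lambda^2},\frac{4K^2\varrho}{\lambda}\Big\}\quad\text{for all }\nu .$$
*If $x$ and $y^*$ are as in Proposition 2.1, then $F(x,y)\le F(x,y^*)+2\lambda/3$.*

**Proof.** Put $R=4K\varrho/\lambda$. Then $\|G(x,y)+\xi\|\le\alpha K+\varrho/K\le R$. For $w^\nu\in Y_\nu$ we have $(\xi^\nu)^\top(w^\nu-y^\nu)\le0$, so B1 gives
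$$\theta_\nu(x,y)-\theta_\nu(x,w^\nu,y^{-\nu})\le R\|w^\nu-y^\nu\|-\frac c2\|w^\nu-y^\nu\|^2\le\min\Big\{\frac{R^2}{2c},RK\Big\}.$$
This is the first claim. By convexity of $F(x,\cdot)$, step (S.1), and Proposition 2.1(i) with $u=y$,
$$\alpha\big(F(x,y)-F(x,y^*)\big)\le\alpha\nabla_yF(x,y)^\top(y-y^*)\le\varrho+G(x,y)^\top(y^*-y)\le2\varrho .$$
Dividing by $\alpha$ gives the second claim. □

The tolerance obtained in this way deteriorates as $\lambda\downarrow0$. The second procedure avoids this by turning large regrets into separating hyperplanes.

---
**Algorithm 2: Regret cuts**

**Data:** $x\in X$, $y^0\in Y$, $J=1+\lceil\frac12\log_2(1/\max\{c,\Gamma\})\rceil$.

**for** $k=0,\dots,\lfloor K^4/\varrho^2+4K^4/\lambda^2\rfloor$ **do**

(S.1) Compute best responses $w^\nu$ at $(x,y^k)$, and put $u^{\nu,t}=(y^{\nu,k}+t(w^\nu-y^{\nu,k}),y^{-\nu,k})$.

(S.2) If $G(x,u^{\nu,t})^\top(y^k-u^{\nu,t})>2\varrho$ for some $\nu$ and some $t\in\{2^{-1},\dots,2^{-J}\}$, set $H=G(x,u^{\nu,t})$ and $y^{k+1}=\Pi(y^k-\varrho K^{-2}H)$.

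(S.3) Otherwise, record $(x,y^k)$ and set $y^{k+1}=\Pi\big(y^k-\frac{\lambda}{2K^2}\nabla_yF(x,y^k)\big)$.

**end**

---

For potential games we use a variant, in which (S.2) tests whether $g_\nu(x,y^k)>2\varrho$ for some $\nu$ and takes $H=G(x,y^k)$.

**Proposition 3.2** *Assume B1–B3. At every point recorded by Algorithm 2, all regrets are at most $(2J+2+4K)\varrho$; in the variant they are at most $2\varrho$. If $x$ and $y^*$ are as in Proposition 2.1, some recorded point satisfies $F(x,y)\le F(x,y^*)+\lambda/2$.*

**Proof.** For the variant, the regret bound is the test itself. Otherwise, fix a recorded point $y$ and a follower $\nu$, and put
$$d=y^\nu-w^\nu,\qquad \phi(t)=\nabla_{y^\nu}\theta_\nu(x,u^{\nu,t})^\top d .$$
Then $g_\nu(x,y)=\int_0^1\phi(t)\,dt$. The function $\phi$ is nonincreasing and Lipschitz continuous with modulus $K\|d\|^2$. Optimality of $w^\nu$ gives $\phi(1)\ge0$.

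Since $y$ was recorded, $t\phi(t)\le2\varrho$ for $t=2^{-1},\dots,2^{-J}$. Each interval $[2^{-j},2^{1-j}]$, $1\le j\le J$, therefore contributes at most $2\varrho$ to the integral. With $t_0=2^{-J}$,
$$g_\nu(x,y)\le2J\varrho+t_0\phi(t_0)+\frac K2t_0^2\|d\|^2\le(2J+2)\varrho+\frac K2\max\{c,\Gamma\}\|d\|^2 .$$
We have $\Gamma\|d\|^2\le\varrho$. By B1, also $c\|d\|^2/2\le\phi(1/2)-\phi(1)\le4\varrho$. The regret bound follows.

We turn to the second claim. Whenever (S.2) makes a step,
$$H^\top(y^k-y^*)>\varrho .\tag{1}$$
In the general version, this follows by subtracting the inequality of Proposition 2.1(i), with $u=u^{\nu,t}$, from the test. In the variant, convexity of $P(x,\cdot)$ and Proposition 2.1(ii) give
$$H^\top(y^k-y^*)\ge P(x,y^k)-P(x,y^*)\ge P(x,y^k)-P(x,w^\nu,y^{-\nu,k})-\varrho=g_\nu(x,y^k)-\varrho>\varrho .$$

By (1), the bound $\|H\|\le K$ and the nonexpansiveness of $\Pi$, such a step decreases $\|y^k-y^*\|^2$ by at least $\varrho^2/K^2$. In the same way, step (S.3) decreases it by at least $\lambda^2/(4K^2)$ if $F(x,y^k)>F(x,y^*)+\lambda/2$. If the claim failed, the total decrease would exceed $K^2$. This contradicts $\|y^0-y^*\|\le K$. □

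Let $\widehat X$ be a maximal subset of $X$ whose points have mutual distances larger than $h=\min\{\Gamma,\lambda/(3K)\}$. We run one of the procedures at every $x\in\widehat X$ and return the recorded point with the smallest value of $F$.

**Theorem 3.3** *Assume B1–B3 and put $T=1/\Gamma+1/\lambda$. With at most $N(CT)^{p+3}$ oracle calls, this scheme returns a $(\delta,\lambda)$-solution of $(\mathrm{MFG}_\varepsilon)$, where*

*(i) $\delta=C\min\{\Gamma^2/(c\lambda^2),\Gamma/\lambda\}$ for Algorithm 1;*

*(ii) $\delta=C\mathcal L\Gamma$ for Algorithm 2;*

*(iii) $\delta=C\Gamma$ for the variant of Algorithm 2, in potential games.*

*In particular, $\delta=C\Delta$ is attainable in potential games, and $\delta=C\mathcal L\Delta$ in all monotone games.*

**Proof.** Let $(x^*,y^*)$ be optimal. Some $x\in\widehat X$ lies within distance $h$ of $x^*$, and then $F(x,y^*)\le v(\varepsilon)+\lambda/3$. Propositions 3.1 and 3.2 give the stated guarantees, since $J\le C\mathcal L$.

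Comparing volumes yields $|\widehat X|\le(1+2K/h)^p$. Algorithm 2 makes at most $CT^2$ iterations, each with at most $NJ+1$ calls, and $J\le CT$.

It remains to implement (S.1) of Algorithm 1. Fix $y^0\in Y$ and put
$$\sigma=\frac{\varrho}{2K^2},\qquad A(y)=G(x,y)+\alpha\nabla_yF(x,y)+\sigma(y-y^0).$$
This map is strongly monotone with modulus $\sigma$ and Lipschitz continuous with modulus $\ell=K(1+\alpha)+\sigma$, and $\ell/\sigma\le CT$. For $\tau=\sigma/\ell^2$, the iteration $y^{k+1}=\Pi(y^k-\tau A(y^k))$ is a contraction with factor $(1-\sigma^2/\ell^2)^{1/2}$.

The vector $\xi=(y^k-y^{k+1})/\tau-A(y^k)$ belongs to $N_Y(y^{k+1})$. With this $\xi$, the norm in (S.1) at $y^{k+1}$ is at most
$$(1/\tau+\ell)\|y^{k+1}-y^k\|+\varrho/(2K).$$
Hence $CT^2\log T$ iterations suffice. □

For a given game with $c>0$, only a bounded number of dyadic tolerances require any enlargement.

**Corollary 3.4** *Assume B1–B3 with $c>0$. Put $\varepsilon^k=2^{-k}(1,\dots,1)$ and $j=\lceil\log_2(CN/(c\lambda^2))\rceil$, with $C$ from Theorem 3.3. For every $k\ge0$, the scheme with Algorithm 1, run with $\varepsilon^{k+j}$ and $\mu=0$, returns a feasible point of $(\mathrm{MFG}_{\varepsilon^k})$. For all but at most $2K^2j/\lambda$ values of $k$, this point is globally optimal up to $2\lambda$.*

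**Proof.** By Theorem 3.3(i), all regrets are at most $2^{-k}$, and the objective value is at most $v(\varepsilon^{k+j})+\lambda$. The differences $v(\varepsilon^{k+j})-v(\varepsilon^k)$ are nonnegative. Their sum is at most $2K^2j$, because $F$ varies by at most $2K^2$ on $X\times Y$. So at most $2K^2j/\lambda$ of them exceed $\lambda$. □

We add two remarks.

- For $N=1$ and $p=0$, Proposition 2.1(ii) holds with $\bar\varepsilon$ in place of $\varrho$. With this replacement, the variant of Algorithm 2 attains $\delta=2\bar\varepsilon$ for every $\lambda>0$. So the barrier proved below requires a second follower.

- If $F$ is affine in $y$, Theorem 3.3 can be applied to $-F$ at a fixed $x$. It then bounds the leader's worst outcome over all $\varepsilon$-inexact equilibria. The lower bounds below apply to this pessimistic evaluation as well, since their objectives are linear.

## 4 The case when two followers share their cost

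The idea of the lower bound is the following. Each of two followers controls a copy of the same variable $s$, and both pay for the disagreement between the copies. If $s$ is otherwise subject only to a weak force, neither follower gains much by moving alone. Every common value of $s$ is then almost an equilibrium, and $s$ behaves like a leader's variable. A second variable $z$ reacts to it like a follower.

We first describe the bilevel programs to be simulated. A *seed* consists of:

- compact convex subsets $S$ and $Z$ of Euclidean unit balls, and a vector $e$ with $\|e\|\le1$;
- a function $f(s,z)$ that is strongly convex with modulus $1/3$, and with modulus $1$ in $z$, whose gradient is Lipschitz continuous with modulus $3$ and bounded by $3$ on $S\times Z$.

We put
$$\zeta(s)=\arg\min_{z\in Z}f(s,z),\qquad\omega=\max_{s\in S}e^\top\zeta(s).$$

Two published facts will be used.

**Fact 1** [4]. There are rational constants $0<\beta_0<\beta_1\le1$ for which the following problem is NP-hard: given a cubic graph with $m$ edges, distinguish whether its maximum cut has at least $\beta_1m$ or at most $\beta_0m$ edges.

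By taking $m$ disjoint copies of the graph, we may assume that the number of edges is a perfect square.

**Fact 2** [3, Lemma 2.2]. If $a$ is uniformly distributed on the unit sphere of $\mathbb R^m$ and $\|s\|\le1$, then $a^\top s\ge1/2$ has probability at most $\exp(-m/8)$.

Hiding a random direction in this way is a standard device for oracle lower bounds; see [16].

**Lemma 4.1** *The following are seeds.*

*(i) (Graph seed.) For a cubic graph with vertex set $V$ and $m$ edges, let $B$ have one row for each orientation $(i,j)$ of each edge, with $(Bs)_{(i,j)}=(s_i-s_j)/4$. Put*
$$S=\tfrac1{\sqrt m}[-1,1]^V,\quad Z=\tfrac1{2\sqrt m}[0,1]^{2m},\quad e=\tfrac1{2\sqrt m}(1,\dots,1),\quad f=\tfrac12\|s\|^2+\tfrac12\|z-Bs\|^2 .$$
*Then $4m\omega$ is the size of a maximum cut.*

*(ii) (Hidden seed.) For a unit vector $a\in\mathbb R^m$, let $S$ be the unit ball, $Z=[0,1]$, $e=1$ and*
$$f=\tfrac12\|s\|^2+\tfrac12z^2+\tfrac12\big(a^\top s-\tfrac12-z\big)_+^2 .$$
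*Then $\zeta(s)=\frac12(a^\top s-\frac12)_+$ and $\omega=1/4$.*

**Proof.** (i) Since the graph is cubic, $|V|=2m/3$ and $\|B\|^2\le3/4$. On $S\times Z$ we thus have $\|s\|^2\le2/3$, $\|z\|^2\le1/2$ and $\|Bs\|^2\le1/2$. The upper bounds on $\nabla f$ and on its Lipschitz modulus follow. Strong convexity follows from
$$\|s\|^2+\|z\|^2\le3\big(\|s\|^2+\|z-Bs\|^2\big).$$
The entries of $Bs$ are at most $1/(2\sqrt m)$, so $\zeta(s)=(Bs)_+$ and
$$e^\top\zeta(s)=\frac1{8\sqrt m}\sum_{\text{edges }\{i,j\}}|s_i-s_j| .$$
This convex function attains its maximum at a vertex of $S$. There it equals the size of the corresponding cut divided by $4m$.

(ii) The last term of $f$ is convex. Its gradient is Lipschitz continuous with modulus $2$ and has norm at most $1/\sqrt2$ on $S\times Z$. Minimizing in $z$ gives the formula for $\zeta$. □

Let $\lambda\le\Gamma/\sqrt{\bar\varepsilon}$; this is no restriction when $\mu\le\sqrt{\bar\varepsilon}$. Put
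$$r=\frac{\sqrt{\bar\varepsilon}}{20\eta},\qquad\text{so that}\qquad r\le\tfrac1{20},\quad 400r^2\eta=\Gamma,\quad\lambda\le20r .$$
Let $b\le1$ be the smallest integer power of two that is at least $\max\{\sqrt\eta,\lambda/(20r)\}$.

With a seed we associate the following game, which has $p=0$, $N=2$ and $\varepsilon=(\bar\varepsilon/2,\bar\varepsilon/2)$. The followers choose
$$y^1=(rs,rbz),\qquad y^2=(rs',rbz'),\qquad s,s'\in S,\quad z,z'\in Z,$$
and the objectives are
$$\theta_1=\theta_2=P=r^2\Big[\tfrac32\|s-s'\|^2+\tfrac32cb^2\|z-z'\|^2+9\eta f(s,z)\Big],\qquad F=-rb\,e^\top z.\tag{2}$$

**Proposition 4.2** *Game (2) is a potential game that satisfies B1–B3 with the prescribed $\mu$ and $c$ and with $K=33$. Moreover:*

*(i) for every $s\in S$, the point with $s'=s$ and $z=z'=\zeta(s)$ is feasible for $(\mathrm{MFG}_\varepsilon)$;*

*(ii) if both regrets at a point are at most $\delta$, then $\|z-\zeta(s)\|\le70\sqrt{\delta/\Delta}$;*

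*(iii) for $\gamma\in(0,1]$, every $(\gamma\Delta,\gamma\lambda)$-solution satisfies $e^\top\zeta(s)\ge\omega-90\sqrt\gamma$.*

**Proof.** In the variables $y$, the first two terms of $P$ form a quadratic in $y^1-y^2$ with curvature between $3c$ and $3$. This gives B1.

The third term is strongly convex in $y^1$ with modulus $3\eta$. Since $c,\eta\ge\mu$ and
$$3\big(\|d^1\|^2+\|d^1-d^2\|^2\big)\ge\|d^1\|^2+\|d^2\|^2\quad\text{for all }d^1,d^2,$$
B2 holds.

Because $\eta\le b^2\le1$, the Lipschitz modulus of $G$ is at most $6+27\eta/b^2\le33$, and $\|G\|\le12r+27r\eta/b\le2$. The diameter of $Y$ is at most $4r$, and $F$ is linear with $\|\nabla F\|\le1$. So B3 holds.

(i) Follower 2 has zero regret. Suppose follower 1 moves to $(\tilde s,\tilde z)$. By convexity of $f$ and optimality of $\zeta(s)$,
$$f(\tilde s,\tilde z)\ge f(s,\zeta(s))-3\|\tilde s-s\|.$$
The gain is therefore at most
$$r^2\max_{t\ge0}\big(27\eta t-\tfrac32t^2\big)=\tfrac{243}{2}r^2\eta^2\le\bar\varepsilon/2 .$$

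(ii) Put $\chi=3cb^2$, $\delta'=\delta/r^2$ and $d=\|z-\zeta(s)\|$. Follower 2 can replace $z'$ by $z$, whence
$$\tfrac\chi2\|z-z'\|^2\le\delta' .$$

Now let follower 1 replace $z$ by $z+t(\zeta(s)-z)$, where $t=\min\{1,\eta/\chi\}$. By convexity, $f$ decreases by at least $t\big(f(s,z)-f(s,\zeta(s))\big)\ge td^2/2$. The term $\frac\chi2\|z-z'\|^2$ increases by at most
$$\chi td\,\|z-z'\|+\tfrac\chi2t^2d^2\le\tfrac\chi2\|z-z'\|^2+\chi t^2d^2\le\delta'+\eta td^2 .$$
Follower 1's regret bound thus gives $\delta'\ge\frac72\eta td^2-\delta'$. Hence
$$d^2\le\frac{\delta'}{\eta t}=\frac{400\,\delta}{\Gamma t}.$$
The choice of $b$ yields $b^2/\eta\le4\max\{1,\lambda^2/\Gamma\}$. Therefore
$$\frac1t\le12\max\Big\{1,\frac{c\lambda^2}\Gamma\Big\}=\frac{12\Gamma}\Delta,$$
and $d^2\le4800\,\delta/\Delta$.

(iii) By (i), $v(\varepsilon)\le-rb\,\omega$. Since $\lambda\le20rb$, a $(\gamma\Delta,\gamma\lambda)$-solution has $e^\top z\ge\omega-20\gamma$. Combining this with (ii) gives the claim. □

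**Theorem 4.3** *There is an absolute constant $\gamma>0$ with the following properties. Fix $\bar\varepsilon\in(0,1]$, $0\le\mu\le c\le1$ and $0<\lambda\le\Gamma/\sqrt{\bar\varepsilon}$. Consider games that satisfy B1–B3 with $K=33$ and have no leader variable, a linear objective $F$, and two followers with a common convex cost. Let $\varepsilon=(\bar\varepsilon/2,\bar\varepsilon/2)$.*

*(i) If $\sqrt{\bar\varepsilon}$, $\mu$ and $c$ are rational, computing a $(\gamma\Delta,\gamma\lambda)$-solution is NP-hard, even for a quadratic cost and box strategy sets.*

*(ii) Every randomized algorithm that returns a $(\gamma\Delta,\gamma\lambda)$-solution with probability at least $1/2$ on all such games needs $\exp(\Omega(n))$ oracle calls in the worst case.*

**Proof.** Choose $\gamma$ such that $360\sqrt\gamma<\beta_1-\beta_0$.

(i) Apply (2) to the graph seed; the data are rational and of polynomial size. If the maximum cut has at least $\beta_1m$ edges, Proposition 4.2(iii) shows that any $(\gamma\Delta,\gamma\lambda)$-solution has $e^\top\zeta(s)>\beta_0/4$. If it has at most $\beta_0m$ edges, no $s\in S$ has this property. So such a solution decides the problem of Fact 1.

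(ii) Apply (2) to the hidden seed with a uniformly random $a$, so that $n=2m+2$. Since $90\sqrt\gamma<1/4$, a correct output has $\zeta(s)>0$, that is, $a^\top s>1/2$.

Call *blank* the game obtained by deleting the last term of $f$; it does not depend on $a$. We claim that the oracle answers as in the blank game at every point with $a^\top s<1/2$ and $a^\top s'<1/2$.

- Values and gradients agree, since the deleted term vanishes near such a point.
- Follower 2's best response can always be taken to be $y^1$.
- Follower 1's blank best response has $s=s'/(1+3\eta)$. The deleted term is nonnegative and vanishes there, so this is also the true best response. It is unique by strong convexity.

Fix the random choices of the algorithm and run it on the blank game for at most $k$ calls. Its queries and output involve at most $2k+1$ vectors of $S$, all independent of $a$. By Fact 2, with probability at least $1-(2k+1)\exp(-m/8)$, each of them has inner product less than $1/2$ with $a$. In that event the run on the true game is identical, and its output is wrong. Averaging over the algorithm's random choices, success with probability $1/2$ requires $2k+1\ge\frac12\exp(m/8)$. □

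We comment on the scope of this result.

- Theorems 3.3 and 4.3 match in all four parameters for potential games. They also match for all monotone games when $c$ is bounded away from zero, since $\mathcal L$ is then bounded. The lower bound is informative when $\gamma\Delta\ge\bar\varepsilon$, in which case the requested solutions certainly exist.

- Strong monotonicity does not remove the barrier. For $\mu\ge\sqrt{\bar\varepsilon}$ and $\lambda\le\sqrt\Gamma$ we have $\Delta=\bar\varepsilon/\mu$. So, for fixed $c$, the tolerance must be enlarged by a factor of the order of the condition number.

- For $c>0$, the games in (i) satisfy the standing assumptions of [15] and its conditions A1 and A2. They differ from the convex case in [15, Example 6.1] only in that best responses may hit their bounds. Their potential is strongly convex and minimal at the origin, which is therefore the only exact equilibrium.

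- The exponential dependence on $p$ in Theorem 3.3 is unavoidable, even for one follower. Take the hidden seed with $X=S$, $Y=Z$, $\theta_1=f$ and $F=-z$. If $\sqrt{2\delta}+\lambda<1/4$, a $(\delta,\lambda)$-solution has $a^\top x>1/2$. The argument for (ii) then gives $\exp(\Omega(p))$ calls.

## 5 The case when there is no potential

For general monotone games with small $c$, Theorem 3.3 loses the factor $\mathcal L$. We show that this loss is necessary. The reason is that monotonicity allows a follower to accumulate regret at each of logarithmically many length scales, at a price that does not grow with their number.

**Theorem 5.1** *There is an absolute constant $\gamma>0$ with the following properties. Let $\mu=0$ and $\max\{c,\sqrt{\bar\varepsilon}\}\le\gamma$. Consider games that satisfy B1–B3 with $K=33$ and have no leader variable, a linear objective $F$ and two followers. Let $\varepsilon=(\bar\varepsilon/2,\bar\varepsilon/2)$. Then computing a $(\gamma\mathcal L\sqrt{\bar\varepsilon},\,\bar\varepsilon^{1/4})$-solution*

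*(i) is NP-hard, if $\sqrt{\bar\varepsilon}$ and $c$ are rational;*

*(ii) requires $\exp(\Omega(n))$ oracle calls in the worst case, for every randomized algorithm that succeeds with probability at least $1/2$.*

**Proof.** Let $S$ be a compact convex subset of a unit ball. Let $q:S\to[0,1]$ be Lipschitz continuous with modulus $4$, with $q^2$ continuously differentiable near $S$. Put $\kappa=\sqrt{\bar\varepsilon}/16$. Follower 1 chooses $s\in S$, follower 2 chooses $(s',z)\in S\times[0,1]$, and
$$\theta_1=\tfrac12\|s-s'\|^2+8\kappa\|s\|^2,\qquad\theta_2=\tfrac12\|s-s'\|^2+\tfrac c2z^2-\kappa\,q(s)^2\ln(z+\sqrt\kappa),\qquad F=z .$$

*The assumptions hold.* Condition B1 is clear. We have
$$G=\Big(s-s'+16\kappa s,\ \ s'-s,\ \ cz-\frac{\kappa\,q(s)^2}{z+\sqrt\kappa}\Big).$$
The last fraction is at most $\sqrt\kappa$. It is Lipschitz continuous with modulus $1$ in $z$ and $8\sqrt\kappa$ in $s$. So B3 holds.

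For B2, take two points and write $q,\tilde q$ for their values of $q$, and $\psi,\tilde\psi$ for their values of $z+\sqrt\kappa$. By the inequality of arithmetic and geometric means,
$$\Big(\frac{\tilde q^2}{\tilde\psi}-\frac{q^2}{\psi}\Big)(\psi-\tilde\psi)=\tilde q^2\frac{\psi}{\tilde\psi}+q^2\frac{\tilde\psi}{\psi}-q^2-\tilde q^2\ge-(q-\tilde q)^2\ge-16\|s-\tilde s\|^2 .$$
After multiplication by $\kappa$, this is compensated by the term $16\kappa s$ of $G$. The remaining terms are monotone, so B2 holds with $\mu=0$.

*A solution locates a small value of $q$.* Suppose that $q(s^*)=0$ for some $s^*\in S$. At $s=s'=s^*$, $z=0$, follower 2 has zero regret, and follower 1 has regret at most $(16\kappa)^2/2=\bar\varepsilon/2$. Hence $v(\varepsilon)=0$, and any solution as in the statement has $z\le\bar\varepsilon^{1/4}=4\sqrt\kappa$.

Put $\beta=\beta_1-\beta_0$ and $\bar c=\max\{c,\sqrt{\bar\varepsilon}\}$, so that $\mathcal L=1+\ln(1/\bar c)$. Assume that the solution has $q(s)\ge\beta$. Follower 2 can move $z$ to $\sqrt{\kappa/\bar c}\le1$, which raises the term $\frac c2z^2$ by at most $\kappa/2$. If $\gamma$, and hence $\bar c$, is below a suitable absolute constant, it follows that
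$$g_2\ge\kappa\Big(\beta^2\ln\frac1{5\sqrt{\bar c}}-\frac12\Big)\ge\frac{\kappa\beta^2\mathcal L}4=\frac{\beta^2}{64}\,\mathcal L\sqrt{\bar\varepsilon}.$$
For $\gamma<\beta^2/64$ this contradicts the regret bound. Thus, whenever $q$ has a zero, every solution satisfies $q(s)<\beta$.

(i) Take $S$ from the graph seed and
$$q(s)=(\beta_1-Q(s))_+,\qquad Q(s)=\tfrac14\sum_{\text{edges }\{i,j\}}(s_i-s_j)^2 .$$
On $S$ we have $\|\nabla Q\|\le3$, and the maximum of $Q$ is the size of a maximum cut divided by $m$. In the first case of Fact 1, $q$ has a zero. In the second case, $q\ge\beta$ on $S$. Evaluating $q$ at a solution distinguishes the two cases.

(ii) Take the unit ball of $\mathbb R^m$ for $S$, a uniformly random unit vector $a$, and
$$q(s)=1-4\big(a^\top s-\tfrac12\big)_+^2 .$$
Then $q(a)=0$, so a solution must have $a^\top s>1/2$. At points with $a^\top s<1/2$, all oracle answers coincide with those for $q\equiv1$. Indeed, $\theta_1$ does not involve $a$, and follower 2 cannot change $s$. The argument in the proof of Theorem 4.3(ii) completes the proof. □

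For $\mu=0$ and small $\lambda$, Theorems 3.3(ii) and 5.1 identify the threshold as $\mathcal L\sqrt{\bar\varepsilon}$. When $\max\{c,\sqrt{\bar\varepsilon}\}>\gamma$, the factor $\mathcal L$ is bounded and Theorem 4.3 supplies the lower bound. At $c=0$, this gives the entry $\sqrt{\bar\varepsilon}\log(1/\bar\varepsilon)$ of the table in Section 1. The entry $\sqrt{\bar\varepsilon}$ for constant $\lambda$ follows from Theorems 3.3(i) and 4.3.

## 6 Conclusions

Relaxing the value function constraints of two followers can turn a trivial problem into an NP-hard one, because small regrets let the followers reproduce the freedom of a leader. For smooth monotone games with a fixed number of leader variables, we have determined the enlargement of the tolerance that restores global tractability. It is governed by a square root, with an additional logarithm for accurate solutions when the followers have neither a potential nor strongly convex costs. When their costs are strongly convex with a fixed modulus and the admissible error is at least $\sqrt\Gamma$, one regularized equilibrium per trial decision of the leader achieves the best possible trade-off, up to constant factors.

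We have not determined the threshold in every regime. For games without a potential and with small $c$, the bounds of Theorems 3.3 and 4.3 differ by up to the factor $\mathcal L$. Theorem 5.1 closes this gap only for $\mu=0$ and $\lambda\le\bar\varepsilon^{1/4}$. We have also not tried to optimize the number of oracle calls.
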